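\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{FlowAudit: Near-Optimal Byzantine-Robust Sampling from Untrusted Flow-Matching Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative federated learning replaces a trusted validation set with synthetic samples, yet the generators behind those samples come from the clients under suspicion. We determine, up to logarithmic factors, how well a server can sample the benign clients' distribution in this situation. Suppose that $f<N/2$ of $N$ generators are arbitrary, and that the benign distributions lie in the unit ball, have intrinsic dimension $k$, and are at average pairwise Wasserstein distance at most $\zeta$. No overlap or smoothness is assumed. With polynomially many evaluations of flow-matching velocity fields of inverse-polynomial accuracy, the minimax $W_1$ error is
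\[
\widetilde\Theta\Big(\min\Big\{\frac fN,\ \zeta+\frac{f}{N-2f}\sqrt{k}\,\zeta\Big\}\Big).
\]
The upper bound comes from an audit that certifies a bound on the Wasserstein distance between the samplers defined by any two fields. For accurate fields the certificate is tight within $\widetilde O(\sqrt k)$. The lower bound shows that no algorithm with polynomially many queries removes the factor $\sqrt k$, although it is absent when the distributions are known. If the server can evaluate only seed-to-sample maps and output probabilities, the error stays $\Theta(f/N)$ for every $\zeta>0$, even with exponentially many queries. Flow matching therefore has a provable advantage over black-box one-step generators as a backbone for robust federated generation.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{V}{alidation} data let a federated learning (FL) server judge client updates by their behavior, but the server must obtain such data from somewhere. FLTrust \cite{fltrust} assumes a clean root dataset. FedFG, proposed by Wang, Pan and Yao \cite{fedfg}, has every client upload a flow-matching generator \cite{lipman}. The server averages the generators and scores the clients' classifiers on samples from the average. The authors prefer flow matching to the generative adversarial networks (GANs) of earlier systems \cite{fedcg} on grounds of stability under non-IID data, and they support the design with experiments. Their convergence theorem assumes that verification succeeds with high probability.

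This design has a circular step. The generator that judges the clients is built from all uploads, including the malicious ones, and one client who knows the other uploads can move a weighted average anywhere \cite{krum}. Two questions follow. Can a server draw trustworthy samples from untrusted generators with no data of its own? Does it matter that the generators are flows?

A server that asks a random client for each sample makes an error of order $f/N$ when $f$ of the $N$ clients are malicious. A defense should do better: its error should vanish as the benign clients become similar. The natural measure of similarity is a transport distance, because two nearly identical feature extractors can produce distributions with disjoint supports. Existing tools do not cover this case. Consensus sampling needs overlapping distributions \cite{kkz}. Estimating a Wasserstein distance from samples takes exponentially many of them \cite{nwr}. The stability bounds for flows in \cite{benton,cep} need regularity that general distributions lack.

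A velocity field, however, describes its distribution at every noise level, and so lets the server compare two generators one scale at a time. We couple two stochastic samplers so that they share a path for as long as their likelihoods allow. If their targets are at distance $\zeta$, they separate at noise level $\sigma$ with probability $O(\zeta/\sigma)$. By then both are committed to within about $\sigma\sqrt k$ of a common point, where $k$ is the intrinsic dimension. Each scale thus costs about $\zeta\sqrt k$. The cost of a coupling bounds the Wasserstein distance from above whatever the fields are, so a malicious client cannot forge closeness.

We turn this idea into an algorithm, FlowAudit, and show that it is optimal up to logarithms. Put
\begin{equation}\label{eq:psi}
\beta=\frac{f}{N-2f},\qquad \Psi(A)=\min\Big\{\frac fN,\ \zeta(1+\beta A)\Big\}.
\end{equation}
Table~\ref{tab:main} summarizes the main result, Theorem~\ref{thm:main}. Its components are the following.
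\begin{itemize}
\item We give a polynomial-time certificate for the $W_1$ distance between two flow samplers. It is valid for arbitrary fields and is an $\widetilde O(\sqrt k)$-approximation for accurate ones. Its query count does not depend on the ambient dimension.
\item We obtain a sampler with error $\widetilde O(\zeta(1+\beta\sqrt k))$ against any malicious minority. It uses no trusted data and leaves client training unchanged.
\item We prove that every algorithm with $q$ velocity queries has error $\Omega(\Psi(\sqrt{k/\log q}))$. This holds even if the attackers only poison their data and all denoisers are uniformly within $1/q$ of exact. The same construction shows that the approximation factor of the certificate is nearly optimal.
\item We prove that seed-to-sample maps and output probabilities give no improvement over asking a random client, beyond a constant factor.
\end{itemize}

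\begin{table}[htbp]
\centering
\caption{Minimax $W_1$ error of sampling the benign mixture}\label{tab:main}
\begin{tabular}{lll}
\toprule
Server's access to each client & Queries & Error\\
\midrule
Seed-to-sample map and output probabilities & up to $e^{k/100}$ & $\Theta(f/N)$\\
Flow-matching velocity field & polynomial & $\widetilde\Theta(\Psi(\sqrt k))$\\
Entire distribution & unlimited & $\Theta(\Psi(1))$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:method} describes the algorithm. Section~\ref{sec:upper} proves its guarantees, Section~\ref{sec:lower} proves the lower bounds and the main theorem, and Section~\ref{sec:conclusion} concludes.

\section{RELATED WORK}\label{sec:related}

\subsection{Robust Aggregation of Vectors}
Krum \cite{krum} ranks updates by their distances to their nearest neighbors, and our selection step adapts its score. The ratio $f/(N-2f)$ is the known lower bound on the robustness coefficient of vector aggregation \cite{mixing}. For vectors, distance-based filters lose a factor of the square root of the dimension, and efficient spectral filters remove that loss \cite{dkk,caf}. These guarantees concern parameters or gradients. Our lower bound shows that no such improvement exists for the distribution a generator produces.

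\subsection{Robust Aggregation of Generative Models}
The closest work is the consensus sampling of Kalai, Kalai and Zamir \cite{kkz}, which builds on Vyas, Kakade and Barak \cite{vyas}. Given samples and output probabilities, it returns an output whose risk is comparable to that of the safest models, or abstains. It abstains when the models do not overlap, and its authors identify the need for overlap as a limitation. Theorem~\ref{thm:end} shows that in their access model Wasserstein closeness cannot take the place of overlap. Theorem~\ref{thm:robust} shows that with velocity access it can.

\subsection{Wasserstein Bounds for Flows and Diffusions}
Benton, Deligiannidis and Doucet \cite{benton} bound the Wasserstein error of a flow by its velocity error times the exponential of an integrated Lipschitz constant. Chewi, Eichinger and Pooladian \cite{cep} show that close targets have close flow maps when one target is regular. Our audit needs neither condition.

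Several of its ingredients are known. Bounding $W_1$ by a weighted sum of total variation distances over scales is classical, with partitions \cite{charikar} or with heat kernels \cite{leeb}. Oko, Akiyama and Suzuki \cite{oko} use dyadic time windows in this way to derive statistical rates for diffusion models. Biswas and Mackey \cite{biswas} estimate upper bounds on Wasserstein distances by simulating coupled Markov chains, and maximal couplings of diffusion steps appear in speculative sampling \cite{spec}. Our sampler is a discretized stochastic localization \cite{eldan,montanari}, analyzed as in \cite{reeves}. Covering numbers enter the analysis of diffusion samplers in \cite{liyan}. What we add is a computable certificate that is valid for adversarial fields and has a guaranteed approximation factor for accurate ones.

Our lower bound is in the spirit of the $\sqrt{d/\log d}$ barrier for approximating radii of convex bodies from oracles \cite{brieden}. Khot and Naor \cite{khot} prove dimension-dependent lower bounds for embedding transport metrics in $L_1$, which do not constrain general adaptive algorithms. We know of no earlier query lower bound for Wasserstein estimation or robust sampling from velocity fields.

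\section{PROPOSED METHOD}\label{sec:method}

There are $N$ clients. An unknown set $\cB$ of $n=N-f$ of them is benign, where $1\le f<N/2$ and the server knows $f$. Benign client $i$ has a distribution $P_i$ on the closed unit ball $\mathbb B\subset\R^d$. In FedFG this would be the feature distribution of one class. The server wants to sample
\[
\bar P=\frac1n\sum_{i\in\cB}P_i .
\]
Error is measured by $W_1(P,Q)=\sup_\varphi|\E_P\varphi-\E_Q\varphi|$, the supremum being over $1$-Lipschitz functions. Equivalently, $W_1(P,Q)$ is the least expected distance under a coupling of $P$ and $Q$.

\subsection{Client Side: Uploading a Velocity Field}
For independent $X\sim P$ and $Z\sim\mathcal N(0,I)$, let $x_t=tX+(1-t)Z$. The flow-matching loss is minimized by $v_P(x,t)=\E[X-Z\mid x_t=x]$, and
\begin{equation}\label{eq:den}
x+(1-t)v_P(x,t)=\E[X\mid x_t=x].
\end{equation}
Each client uploads a Borel function $v_i:\R^d\times[0,1)\to\R^d$. A benign upload approximates $v_{P_i}$. A malicious upload is arbitrary and may depend on everything except the server's random coins. One evaluation of one $v_i$ is a \emph{velocity query}.

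\subsection{Server Side: Pairwise Audit and Selection}

\subsubsection{Sampler}
For $s>0$ and $y\in\R^d$, set $t=\sqrt s/(1+\sqrt s)$ and $x=y/(s+\sqrt s)$. The \emph{denoiser} $m_i(y,s)$ is the projection of $x+(1-t)v_i(x,t)$ onto $\mathbb B$. Set $m_i(\cdot,0)=0$. Fix an integer $L\ge1$ and the step size $h=4^{-L}$. Sampler $i$ starts at $Y_0=0$ and iterates
\begin{equation}\label{eq:sampler}
Y_{s+h}=Y_s+h\,m_i(Y_s,s)+\sqrt h\,Z_s,\qquad s=0,h,\dots,4^L-h,
\end{equation}
with independent $Z_s\sim\mathcal N(0,I)$. It outputs $\hat X=m_i(Y_{4^L},4^L)$, whose law we call $Q_i$.

\subsubsection{Audit}
Let $s_0=0$ and $s_\ell=4^\ell$ for $1\le\ell\le L$. Block $\ell$ consists of the steps with $s_{\ell-1}\le s<s_\ell$. Along a path of sampler $i$, write $\Delta_s=m_j(Y_s,s)-m_i(Y_s,s)$. The likelihood ratio of sampler $j$ to sampler $i$ on block $\ell$ is
\[
\lambda_\ell=\exp\sum_{s_{\ell-1}\le s<s_\ell}\Big(\sqrt h\,\ip{\Delta_s}{Z_s}-\frac h2\|\Delta_s\|^2\Big).
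\]
Put $w_0=1$, $w_\ell=w_{\ell-1}\min\{1,\lambda_\ell\}$ for $1\le\ell\le L$, and $w_{L+1}=0$. The audit statistic is
\begin{equation}\label{eq:U}
U_{ij}=\sum_{\ell=0}^{L}(w_\ell-w_{\ell+1})\,\|\hat X-c_\ell\|\in[0,2],
\qquad c_\ell=\frac{m_i(Y_{s_\ell},s_\ell)+m_j(Y_{s_\ell},s_\ell)}2 .
\end{equation}
One can read $w_\ell$ as the probability that sampler $j$ has accepted the first $\ell$ blocks of this path, and $c_\ell$ as the two samplers' common estimate at that time.

\subsubsection{Selection}
The server averages \eqref{eq:U} over independent paths, ranks the clients, and samples from those ranked best, as specified in Algorithm~\ref{alg}.

\begin{algorithm}[htbp]
\caption{FlowAudit}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Fields $v_1,\dots,v_N$; number $f$; depth $L$; failure probability $p\in(0,1)$.
\STATE Set $T=\lceil 2\cdot4^L\log(2N^2/p)\rceil$ and run each sampler $T$ times.
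\STATE For $i\ne j$, let $\hat U_{ij}$ be the mean of \eqref{eq:U} over the paths of sampler $i$.
\STATE Set $\hat D_{ij}=\hat U_{ij}+\hat U_{ji}+2\cdot2^{-L}$ for $i\neq j$, and $\hat D_{ii}=0$.
\STATE Let the outlier score $o_i$ be the mean of the $n$ smallest of $\hat D_{i1},\dots,\hat D_{iN}$.
\STATE Let $\cS$ consist of the $\lceil n/2\rceil$ clients with the smallest scores.
\STATE To produce a sample, run the sampler of a uniformly random client in $\cS$ with fresh noise.
\end{algorithmic}
\end{algorithm}

\section{ROBUSTNESS ANALYSIS}\label{sec:upper}

Below, $C$ and $c$ are positive absolute constants whose values may change. We assume the following about the benign clients only. Algorithm~\ref{alg} does not use $\zeta$ or $k$.

\begin{assumption}[Heterogeneity]\label{a:het}
$n^{-2}\sum_{i,j\in\cB}W_1(P_i,P_j)\le\zeta$, where $0<\zeta\le1$.
\end{assumption}

\begin{assumption}[Intrinsic dimension]\label{a:dim}
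For an integer $1\le k\le d$ and every $r\in(0,1]$, the support of each $P_i$ is covered by at most $(3/r)^k$ balls of radius $r$.
\end{assumption}

\begin{assumption}[Accuracy]\label{a:acc}
For $i\in\cB$ and $t\in[0,1)$, we have $(1-t)^2\,\E\|v_i(x_t,t)-v_{P_i}(x_t,t)\|^2\le\delta^2$, where $x_t$ is formed from $X\sim P_i$.
\end{assumption}

Assumption~\ref{a:dim} always holds with $k=d$. Assumption~\ref{a:acc} asks each field to be accurate only on its own training distribution.

Write $\E_i$ for expectation under sampler $i$, and $\Pi_i^\ell$ for the law of its first $\ell$ blocks. Let $K_i^\ell$ be the conditional density of block $\ell$ given the earlier blocks, so that $\lambda_\ell=K_j^\ell/K_i^\ell$. Put
\[
D_{ij}=\E_iU_{ij}+\E_jU_{ji}.
\]
The \emph{ideal process} of a benign client is $Y_s=sX+B_s$, where $X\sim P_i$ and $B$ is an independent Brownian motion. Let $\Gamma_i^\ell$ be its law on the grid points up to $s_\ell$. Under this process $(X,Y_s/(s+\sqrt s))$ has the law of $(X,x_t)$. Projection onto $\mathbb B$ does not increase the distance to a point of $\mathbb B$, so \eqref{eq:den} and Assumption~\ref{a:acc} give
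\begin{equation}\label{eq:acc}
\E\big\|m_i(Y_s,s)-\E[X\mid Y_s]\big\|^2\le\delta^2\qquad(s>0).
\end{equation}
We need four lemmas. The first uses none of the assumptions.

\begin{lemma}[Soundness]\label{lem:sound}
For arbitrary fields, $W_1(Q_i,Q_j)\le D_{ij}$.
\end{lemma}
\begin{proof}
Let $\varphi$ be $1$-Lipschitz and put $J_{ij}=\sum_{\ell=0}^L\E_i[(w_\ell-w_{\ell+1})\varphi(c_\ell)]$. The weights $w_\ell-w_{\ell+1}$ are nonnegative and sum to one, so $|\E_i\varphi(\hat X)-J_{ij}|\le\E_iU_{ij}$. For $\ell\le\ell'\le L$,
\[
\E_i[w_{\ell'}\varphi(c_\ell)]=\int\varphi(c_\ell)\prod_{l\le\ell'}\min\{K_i^l,K_j^l\},
\]
where the integral is over the first $\ell'$ blocks. The right side is symmetric in $i$ and $j$. Hence $J_{ij}=J_{ji}$, and $|\E_i\varphi(\hat X)-\E_j\varphi(\hat X)|\le D_{ij}$.
\end{proof}

\begin{lemma}[Path laws]\label{lem:path}
Let $i,j\in\cB$ and $\delta\le4^{-L}$. For $1\le\ell\le L$,
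\[
\TV(\Gamma_i^\ell,\Pi_i^\ell)\le2^{-L},\qquad
\TV(\Gamma_i^\ell,\Gamma_j^\ell)\le2^{\ell-1}W_1(P_i,P_j).
\]
\end{lemma}
\begin{proof}
Work under the ideal process of client $i$. Let $S=4^L$ and $\mathrm{mmse}(s)=\E\|X-\E[X\mid Y_s]\|^2$, a nonincreasing function. The I-MMSE formula \cite{gsv} states that $I(X;Y_S)=\frac12\int_0^S\mathrm{mmse}(s)\,ds$. Given $X$, the increments are independent $\mathcal N(hX,hI)$ variables. The divergence of a mixture equals the mean divergence of its components minus the mutual information, so
\[
\KL(\Gamma_i^L\|\Pi_i^L)=\frac h2\sum_{s=0,h,\dots,S-h}\E\|X-m_i(Y_s,s)\|^2-I\big(X;(Y_s)_s\big).
\]
The summand at $s=0$ is at most $1$, and by \eqref{eq:acc} the others are at most $\mathrm{mmse}(s)+\delta^2$. Also
\[
h\sum_{s=h,\dots,S-h}\mathrm{mmse}(s)\le\int_0^S\mathrm{mmse}(s)\,ds\le2I\big(X;(Y_s)_s\big).
\]
The divergence is therefore at most $(h+S\delta^2)/2\le4^{-L}$. Pinsker's inequality gives the first bound.

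For fixed values $X$ and $X'$, the two ideal paths up to $s_\ell$ have divergence $s_\ell\|X-X'\|^2/2$. Their total variation distance is thus at most $2^{\ell-1}\|X-X'\|$. Averaging over an optimal coupling gives the second bound.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $i,j\in\cB$ and $\delta\le4^{-L}$. There are a number $1\le\Lambda\le C\sqrt{kL}$ and $\mathbb B$-valued functions $\pi_\ell=\pi_\ell(Y_{s_\ell})$ such that, with $r_\ell=\Lambda2^{-\ell}$ and $1\le\ell\le L$,
\begin{align}
\E_i\big(\|m_i(Y_{s_\ell},s_\ell)-\pi_\ell\|-r_\ell\big)_+&\le5\cdot2^{-L},\label{eq:loc1}\\
\E_i\big(\|\hat X-\pi_\ell\|-3r_\ell\big)_+&\le9\cdot2^{-L}.\label{eq:loc2}
\end{align}
Both bounds also hold for $j$, with the same $\pi_\ell$. Moreover, $W_1(Q_i,P_i)\le9\Lambda2^{-L}$.
\end{lemma}
\begin{proof}
Let $\sigma=2^{-\ell}$. Cover the supports of $P_i$ and $P_j$ by at most $V=2(3\cdot2^L)^k$ balls of radius $\sigma$. Their centers may be taken in $\mathbb B$. Let $\pi_\ell$ be the center nearest to $y=Y_{s_\ell}/s_\ell$.

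Under the ideal process, $y=X+\sigma Z$ with $Z$ standard Gaussian and independent of $X$. Let $z_0$ be a center within $\sigma$ of $X$, chosen as a function of $X$. The inequality $\|y-\pi_\ell\|\le\|y-z_0\|$ gives $\|\pi_\ell-z_0\|^2\le2\ip{y-z_0}{\pi_\ell-z_0}$. Therefore
\[
\|X-\pi_\ell\|\le3\sigma+2\sigma\max_{z\ne z_0}\frac{\ip{Z}{z-z_0}_+}{\|z-z_0\|},
\]
where $z$ ranges over the centers. Take $\Lambda=3+2\sqrt{2\log(4^LV)}$. By a Gaussian union bound, $\|X-\pi_\ell\|>r_\ell$ has probability at most $4^{-L}$. Hence
\begin{equation}\label{eq:loc0}
\E(\|X-\pi_\ell\|-r_\ell)_+\le2\cdot4^{-L}.
\end{equation}

By conditional Jensen, \eqref{eq:acc} and \eqref{eq:loc0}, the variable in \eqref{eq:loc1} has mean at most $3\cdot4^{-L}$ under the ideal process. With $\hat X=m_i(Y_{s_L},s_L)$, we have
\[
\|\hat X-\pi_\ell\|\le\|\hat X-\pi_L\|+\|\pi_L-X\|+\|X-\pi_\ell\|.
\]
So the variable in \eqref{eq:loc2} has ideal mean at most $7\cdot4^{-L}$. Both variables are functions of the path with values in $[0,2]$. By Lemma~\ref{lem:path}, passing to the sampler adds at most $2\cdot2^{-L}$ to their means. In the same way, $\E\|\hat X-X\|\le2r_L+5\cdot4^{-L}$ under the ideal process, and passing to the sampler moves the law of $\hat X$ by at most $2\cdot2^{-L}$ in $W_1$.
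\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Let $\mathsf d$ be $W_1$ or $\TV$. Let $Q_1,\dots,Q_N,P$ be any distributions, and let $\hat D_{ij}\ge\mathsf d(Q_i,Q_j)$ for all $i,j$. Put $\bar D=n^{-2}\sum_{i,j\in\cB}\hat D_{ij}$ and $\zeta'=n^{-1}\sum_{j\in\cB}\mathsf d(Q_j,P)$. Then the set $\cS$ of Algorithm~\ref{alg} satisfies
\[
\mathsf d\Big(\frac1{|\cS|}\sum_{i\in\cS}Q_i,\ P\Big)\le2\zeta'+2\beta(2\bar D+\zeta').
\]
\end{lemma}
\begin{proof}
Since $o_i\le n^{-1}\sum_{j\in\cB}\hat D_{ij}$, the benign scores have mean at most $\bar D$. At least $\lceil n/2\rceil$ of them are then at most $2\bar D$, and so is the score of every selected client. The $n$ indices that define any score $o_i$ include at least $N-2f$ benign ones. Summing the triangle inequality over these gives $(N-2f)\,\mathsf d(Q_i,P)\le n(o_i+\zeta')$. In $\sum_{i\in\cS}\mathsf d(Q_i,P)$, benign clients thus contribute at most $n\zeta'$ and malicious clients at most $\beta n(2\bar D+\zeta')$. Divide by $|\cS|\ge n/2$ and use the convexity of $\mathsf d$.
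\end{proof}

We can now prove the two guarantees.

\begin{theorem}[Wasserstein certificate]\label{thm:audit}
For arbitrary fields, $W_1(Q_i,Q_j)\le D_{ij}$. If $i,j\in\cB$ and Assumptions~\ref{a:dim} and~\ref{a:acc} hold with $\delta\le4^{-L}$, then
\[
W_1(P_i,P_j)-C\sqrt{kL}\,2^{-L}\ \le\ D_{ij}\ \le\ C\sqrt k\,L^{3/2}\big(W_1(P_i,P_j)+2^{-L}\big).
\]
\end{theorem}
\begin{proof}
The lower bounds follow from Lemmas~\ref{lem:sound} and~\ref{lem:loc}. Write $W=W_1(P_i,P_j)$.

\textit{Probability of separating.}
Fix $\ell<L$. Let $p_i,p_j$ be the densities of the first $\ell$ blocks, and abbreviate $K_i=K_i^{\ell+1}$ and $K_j=K_j^{\ell+1}$. Since $p_iw_\ell\le\min\{p_i,p_j\}$,
\[
\E_i[w_\ell-w_{\ell+1}]\le\int\min\{p_i,p_j\}\,\TV(K_i,K_j)\le\iint|p_iK_i-p_jK_j|.
\]
The last step uses $p_j(K_i-K_j)_+\le(p_iK_i-p_jK_j)_+$ where $p_i\ge p_j$, and the symmetric inequality elsewhere. The right side is $2\TV(\Pi_i^{\ell+1},\Pi_j^{\ell+1})$. Lemma~\ref{lem:path} gives
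\begin{equation}\label{eq:split}
\E_i[w_\ell-w_{\ell+1}]\le2^{\ell+1}W+4\cdot2^{-L}.
\end{equation}

\textit{Cost of separating.}
Fix $\ell\ge1$. Let $e_i,e_j$ be the variables in \eqref{eq:loc1} for the two clients, and let $e$ be the variable in \eqref{eq:loc2} for client $i$. Then $\|\hat X-c_\ell\|\le4r_\ell+e+(e_i+e_j)/2$. The variable $e_j$ depends only on the first $\ell$ blocks, and $w_\ell\le\lambda_1\cdots\lambda_\ell$, so $\E_i[w_\ell e_j]\le\E_je_j$. Thus field $j$ need not be accurate on the paths of sampler $i$. We obtain
\[
\E_i\big[(w_\ell-w_{\ell+1})\|\hat X-c_\ell\|\big]\le4r_\ell\,\E_i[w_\ell-w_{\ell+1}]+14\cdot2^{-L}.
\]
For $\ell=0$ we have $\|\hat X-c_0\|\le1\le4r_0$, where $r_0=\Lambda$, and the last term is not needed.

\textit{Summing over scales.}
Use \eqref{eq:split} for $\ell<L$, and $w_L\le1$ for $\ell=L$. This gives
\[
\E_iU_{ij}\le8\Lambda LW+(36\Lambda+14L)2^{-L}.
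\]
The same bound holds for $\E_jU_{ji}$, and $\Lambda\le C\sqrt{kL}$.
\end{proof}

\begin{theorem}[Robust sampling]\label{thm:robust}
Let Assumptions~\ref{a:het}--\ref{a:acc} hold with $\delta\le4^{-L}$. Algorithm~\ref{alg} makes at most $N^2T\,16^L$ queries for the audit and $16^L$ queries per sample. With probability at least $1-p$ over the audit, the law $Q$ of its samples satisfies
\[
W_1(Q,\bar P)\le C\big(\zeta+\sqrt{kL}\,2^{-L}\big)+C\beta\sqrt k\,L^{3/2}\big(\zeta+2^{-L}\big).
\]
\end{theorem}
\begin{proof}
By Hoeffding's inequality, each $\hat U_{ij}$ is within $2^{-L}$ of its mean except with probability $2\exp(-T4^{-L}/2)\le p/N^2$. So with probability at least $1-p$,
\[
D_{ij}\le\hat D_{ij}\le D_{ij}+4\cdot2^{-L}\qquad\text{for all }i\ne j.
\]
By Lemma~\ref{lem:sound}, Lemma~\ref{lem:select} then applies with $\mathsf d=W_1$ and $P=\bar P$. Theorem~\ref{thm:audit} gives $\bar D\le C\sqrt kL^{3/2}(\zeta+2^{-L})$. Convexity gives $n^{-1}\sum_{j\in\cB}W_1(P_j,\bar P)\le\zeta$, so $\zeta'\le\zeta+C\sqrt{kL}\,2^{-L}$ by Lemma~\ref{lem:loc}.
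\end{proof}

A $W_1$ bound controls all Lipschitz scores at once. If the probes may carry Gaussian noise, as the probability path of FedFG allows, the same audit controls all bounded scores.

\begin{corollary}[Noisy probes]\label{cor:tv}
Let Assumptions~\ref{a:het} and~\ref{a:acc} hold with $\delta\le4^{-L}$, and let $\sigma=2^{-\ell}$ with $1\le\ell\le L$. In Algorithm~\ref{alg}, replace $U_{ij}$ by $(1-\lambda_1\cdots\lambda_\ell)_+$ and the output by $Y_{s_\ell}/s_\ell$. With probability at least $1-p$,
\[
\TV\big(Q,\ \bar P*\mathcal N(0,\sigma^2I)\big)\le C(1+\beta)\big(\zeta/\sigma+2^{-L}\big).
\]
\end{corollary}
\begin{proof}
The new statistic has mean $\TV(\Pi_i^\ell,\Pi_j^\ell)$, which bounds the total variation distance between the outputs. Apply Hoeffding's inequality as above, and then Lemma~\ref{lem:select} with $\mathsf d=\TV$. Lemma~\ref{lem:path} gives $\bar D\le\zeta/\sigma+8\cdot2^{-L}$ and $\zeta'\le\zeta/(2\sigma)+2^{-L}$.
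\end{proof}

\begin{remark}[Consequence for probe-based verification]
Apply Corollary~\ref{cor:tv} class by class. The expected accuracy scores and Hellinger outlier scores of FedFG are then within the stated bound of their values on noisy benign features. This holds for all classifiers simultaneously, including classifiers chosen after the audit. We do not claim that all malicious clients are identified, since a malicious client may behave like a benign one.
\end{remark}

\section{OPTIMALITY ANALYSIS}\label{sec:lower}

A server algorithm may be randomized and adaptive, and may know $N,f,k,\zeta$. It outputs one point. Its error on an instance is the $W_1$ distance between the law of that point and $\bar P$. We compare three minimax errors over instances that satisfy Assumptions~\ref{a:het} and~\ref{a:dim}.
\begin{itemize}
\item $\mathcal R_{\rm vel}(q)$: the server makes $q$ velocity queries, and Assumption~\ref{a:acc} holds with $\delta=1/q$.
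\item $\mathcal R_{\rm end}(q)$: a benign client supplies a map that sends a Gaussian seed exactly to $P_i$, together with the function $x\mapsto P_i(\{x\})$. The server makes $q\ge1$ evaluations at arguments of its choice.
\item $\mathcal R_\infty$: each client reports an entire distribution on $\mathbb B$, and benign clients report $P_i$.
\end{itemize}
Our hard instances lie in a fixed $k$-dimensional subspace, so they satisfy Assumption~\ref{a:dim}. Denoisers depend only on the projection of the query onto this subspace, and projecting the output does not increase its error. We may therefore take $d=k$.

\subsection{Hard Instances}

Let $\omega$ be the uniform distribution on the unit sphere of $\R^k$. We use the cap bound $\omega\{z_1\ge s\}\le e^{-ks^2/2}$ for $s\ge0$ \cite{ball}.

The clients are divided into $g$ groups, and those with labels in $J\subseteq[g]$ are benign. Group $a$ has $M$ \emph{atoms} $x_{a,1},\dots,x_{a,M}$. Fix $\tau\in(0,1]$ and $\rho=\sqrt{1-\tau^2}$. Independently for each index $j\in[M]$, draw a hidden center $z_j\sim\omega$ and set
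\begin{equation}\label{eq:atoms}
x_{a,j}=\rho z_j+\tau\xi_{a,j}\quad(a\in J),\qquad x_{a,j}\sim\omega\ \text{independently}\quad(a\notin J).
\end{equation}
Given $z_j$, the $\xi_{a,j}$ are independent uniform unit vectors orthogonal to $z_j$. Benign atoms with the same index are \emph{siblings}, and they are within $3\tau$ of each other. The atoms of any one group are i.i.d.\ with law $\omega$. Let $A_a$ be their empirical distribution. Write $\E_J$ for expectation under this construction. For $J=\emptyset$ all atoms are independent.

For velocity queries, group $a$ receives the distribution
\[
P_a=\frac12A_a+\frac1{2g}\sum_{b=1}^gA_b .
\]
Then $W_1(P_a,P_b)\le2\tau$ for $a,b\in J$. The shared component ensures that every field sees every atom, so that a known atom outweighs its siblings in every client's denoiser.

Assume that $q\ge\max\{k,g\}$ and $k\ge C_2\log q$, and set
\[
p_0=\omega\{z_1\ge\tfrac1{10}\},\qquad M=\lceil q^7/p_0\rceil,\qquad
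\kappa=\frac{1600\log q}{k},\qquad \tau^2=\frac{C_1\log q}{k}.
\]
Here $C_1$ is a large absolute constant and $C_2$ is large in terms of $C_1$. In particular $k$ and $q$ are large, $\tau\le1$, and $\kappa\le\tau^2/20$.

The coordinate $z_1$ has density proportional to $(1-s^2)^{(k-3)/2}$. Integrating over $[0.1,0.11]$ and using the cap bound gives $e^{-k/100}\le p_0\le e^{-k/200}$. The logarithmic derivative of this density is at most $k/4$ in absolute value on $[0,0.15]$. Shifting by $\kappa$ therefore gives
\begin{equation}\label{eq:cap}
\omega\{z_1\ge\tfrac1{10}-\kappa\}\le(1+e^{\kappa k/4})p_0\le2q^{400}p_0 .
\end{equation}

Call a configuration of atoms \emph{good} if any two distinct atoms that are not siblings are at distance at least $1$, and
\begin{equation}\label{eq:vc}
|A_a(E)-\omega(E)|\le q^{-2}\big(\omega(E)+p_0\big)
\end{equation}
for every $a$ and every intersection $E$ of at most three open or closed half-spaces.

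\begin{lemma}[Good configurations]\label{lem:good}
For every $J$, each of these two conditions fails with probability at most $q^{-3}$.
\end{lemma}
\begin{proof}
Atoms that are not siblings are pairwise independent. The first condition thus fails with probability at most $(gM)^2e^{-k/8}\le4q^{16}e^{k/50-k/8}\le q^{-3}$.

For the second we use the relative approximation theorem \cite{lls}. For a set family of VC dimension $D$ and $\varepsilon,p_0,\eta\in(0,1/2]$, the empirical distribution $A$ of at least $C\varepsilon^{-2}p_0^{-1}(D\log(1/p_0)+\log(1/\eta))$ independent draws from $\omega$ satisfies $|A(E)-\omega(E)|\le\varepsilon(\omega(E)+p_0)$ for all $E$ in the family, with probability at least $1-\eta$. Here $D=O(k)$, $\log(1/p_0)\le k\le q$ and $Mp_0\ge q^7$. Take $\varepsilon=q^{-2}$ and $\eta=q^{-4}$, and sum over the groups.
\end{proof}

\subsection{Lower Bound for Velocity Queries}

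For a finite set $\Xi$ of points labeled by groups, and a unit vector $u$, define
\[
\theta(u)=\max\Big\{\tfrac1{10},\ \max_{x\in\Xi}\ip ux\Big\}-\kappa,\qquad H(u)=\{z:\ip uz\ge\theta(u)\}.
\]
A \emph{list query} at $u$ returns $\theta(u)$ and the points of $\Xi$ in $H(u)$, with their group labels but without their indices. We show that list queries suffice to answer velocity queries, and then that they reveal almost nothing about $J$.

\begin{lemma}[Fields from lists]\label{lem:field}
There are fields $v_a$, defined from the configuration without reference to $J$, each of whose values is determined by one list query. On a good configuration they satisfy $(1-t)\|v_a(x,t)-v_{P_a}(x,t)\|\le1/q$ for all $x$ and all $t\in[0,1)$.
\end{lemma}
\begin{proof}
Let $y=tx/(1-t)^2$ and $u=y/\|y\|$, with a fixed unit vector $u$ if $y=0$. For a finite measure $\mu$ on the sphere and a function $\phi$, write $\mu[\phi]=\int\phi(z)e^{\ip yz}d\mu(z)$. All atoms have norm one, so the exact denoiser \eqref{eq:den} is $P_a[z]/P_a[1]$.

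Let $\mu$ equal $P_a$ on $H=H(u)$ and equal $\omega$ outside $H$. This measure is determined by the list at $u$. Define $v_a$ by
\[
x+(1-t)v_a(x,t)=\mu[z]/\mu[1].
\]

Suppose that the configuration is good, and write $\theta=\theta(u)$. We claim that
\begin{equation}\label{eq:Z}
p_0e^{\|y\|\theta}\le4\mu[1].
\end{equation}
If $\|y\|\le k/200$, the left side is at most $1$, while $\mu[1]\ge\omega\{0\le\ip uz<1/20\}\ge1/4$. Now let $\|y\|>k/200$. By \eqref{eq:vc}, some atom has inner product at least $1/10$ with $u$, so the largest such inner product is $\theta+\kappa$. Every atom has $P_a$-mass at least $1/(2gM)\ge p_0/(4q^8)$. Since $e^{\|y\|\kappa}\ge q^8$, the top atom alone gives \eqref{eq:Z}.

Let $\phi$ be either the constant $1$ or $(1+\ip ez)/2$ for a unit vector $e$. On the sphere,
\[
\phi(z)e^{\ip yz}\mathbf 1\{z\notin H\}
=\int_0^1\!\!\int_0^{e^{\|y\|\theta}}\mathbf 1\{\phi(z)>\alpha,\ e^{\ip yz}>\alpha',\ z\notin H\}\,d\alpha'\,d\alpha .
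\]
Each set on the right is an intersection of at most three half-spaces. The bound \eqref{eq:vc} also holds for $P_a$, which is a mixture of the $A_b$. Hence
\[
|P_a[\phi]-\mu[\phi]|\le q^{-2}\big(\mu[1]+p_0e^{\|y\|\theta}\big)\le5q^{-2}\mu[1].
\]
As $0\le\phi\le1$, the ratios $P_a[\phi]/P_a[1]$ and $\mu[\phi]/\mu[1]$ differ by at most $10q^{-2}$. Taking the supremum over $e$, the two denoisers differ by at most $20q^{-2}\le1/q$.
\end{proof}

\begin{lemma}[Lists hide siblings]\label{lem:hide}
Let $F\in[0,1]$ be computed by an algorithm that makes at most $q+1$ adaptive list queries. For every $J$, $\E_JF\ge\E_\emptyset F-3q^{-3}$.
\end{lemma}
\begin{proof}
Fix the algorithm's coins.

\textit{The discovered set.}
For any finite labeled set $D$, run the algorithm with $D$ as the configuration. Let $F(D)$ be the result and $R(D)$ the union of the queried sets $H(u)$. Call $D$ \emph{closed} if all its points lie in $R(D)$.

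Every configuration $\Xi$ has exactly one closed subset $D$ such that $\Xi\setminus D$ avoids $R(D)$, and the runs on $D$ and $\Xi$ coincide. To see this, note that adding or deleting points outside $H(u)$ changes neither $\theta(u)$ nor the list at $u$. By induction over the queries, $D=\Xi\cap R(\Xi)$ has the stated properties. By the same induction, any $D$ with these properties has $R(D)=R(\Xi)$, and hence equals $\Xi\cap R(\Xi)$.

Let $K=q^{410}$ and $r=\omega(R(D))$. By \eqref{eq:cap}, $grM\le8q^{409}\le K$ for every $D$. When \eqref{eq:vc} holds, the discovered set has size at most $20q^{409}\le K$.

\textit{Siblings avoid the queried region.}
Fix $D$ and a benign point $x\in D$. Let $x'$ have the law of a sibling given $x$. By rotational symmetry, the center given $x$ is $z=\rho x+\tau\xi$, and $x'=\rho z+\tau\xi'$. Here $\xi$ and $\xi'$ are uniform unit vectors orthogonal to $x$ and to $z$, respectively. Thus
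\[
\ip u{x'}\le\rho^2\ip ux+\tau|\ip u\xi|+\tau|\ip u{\xi'}|.
\]
For every query $u$ in the run on $D$, we have $\theta(u)+\kappa\ge\max\{1/10,\ip ux\}$. This includes queries made before $x$ is listed. Consequently
\[
\theta(u)-\rho^2\ip ux\ge\tau^2(\theta(u)+\kappa)-\kappa\ge\tau^2/20 .
\]
So $x'\in H(u)$ forces $|\ip u\xi|$ or $|\ip u{\xi'}|$ to be at least $\tau/40$. By the cap bound,
\[
\Pr[x'\in R(D)\mid x]\le\chi:=4(q+1)e^{-(k-1)\tau^2/3200}.
\]

\textit{Comparing the two laws.}
Expand the expectation as a sum over the possible discovered subsets. Let such a subset have $\nu_a$ points in group $a$ and $\nu=\sum_a\nu_a\le K$ points in total. For $J=\emptyset$, these subsets contribute at most
\begin{equation}\label{eq:null}
\frac{M^\nu}{\prod_a\nu_a!}\int_{D\text{ closed}}F(D)\,(1-r)^{gM-\nu}\,d\omega^{\otimes\nu}.
\end{equation}
For general $J$, keep only subsets whose $\nu$ indices are distinct. There are at least $(1-\nu^2/M)M^\nu/\prod_a\nu_a!$ of them, and the points of each are i.i.d.\ with law $\omega$. Condition on these points. The other atoms with the same indices all avoid $R(D)$ with probability at least $1-\nu g(\chi+r)$. Independently, the atoms of each remaining index avoid it with probability at least $1-gr$.

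Since $gr\le1/2$, we have $(1-gr)^M\ge e^{-grM-g^2r^2M}$. Also $(1-r)^{gM-\nu}\le e^{-grM+\nu r}$. The contribution under $J$ is therefore at least \eqref{eq:null} multiplied by
\[
1-4K^2/M-Kg\chi .
\]
For large $C_1$ and $C_2$, this factor is at least $1-2q^{-3}$. Finally, under $J=\emptyset$ the event $\nu>K$ has probability at most $q^{-3}$ by Lemma~\ref{lem:good}.
\end{proof}

\begin{theorem}[Velocity lower bound]\label{thm:vel}
Let $q\ge\max\{N,k\}$ and $k\ge C_2\log q$. Then
\[
\mathcal R_{\rm vel}(q)\ge c\min\Big\{\frac fN,\ \zeta\beta\sqrt{\frac{k}{\log q}}\Big\}.
\]
Moreover, no algorithm that makes $q$ queries to two fields of accuracy $1/q$ can distinguish $W_1(P_1,P_2)\le C\sqrt{(\log q)/k}$ from $W_1(P_1,P_2)\ge1/2$ with success probability $2/3$.
\end{theorem}
\begin{proof}
\textit{Groups.}
If $f\le2N/5$, let each client be its own group, and choose $J$ uniformly among the sets of size $n$. Every group is malicious with probability $f/N$. The mixture $\bar P$ gives mass $f/(2N)$ to the atoms of malicious groups, and the heterogeneity is at most $2\tau$.

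If $f>2N/5$, put $b=N-2f<f/2$ and form five groups of sizes $f-b,f-b,b,b,b$. Let $J$ consist of one random large group and two random small groups, which together contain $n$ clients. Every group is malicious with probability $1/2$ or $1/3$. The mixture $\bar P$ gives mass $1/5$ to the atoms of malicious groups. The heterogeneity is at most $(4b/n)\cdot2\tau\le8\tau/\beta$.

In both cases every client of group $a$, benign or not, uploads the field $v_a$ of Lemma~\ref{lem:field}.

\textit{Error.}
Let $\hat X$ be the algorithm's output. Make one more list query in the direction of $\hat X$, or in a fixed direction if $\hat X=0$. On a good configuration this reveals an atom nearest to $\hat X$. Let $a^*$ be its group and $\Delta$ its distance to $\hat X$, truncated at $1$. If the list is empty, put $a^*=1$ and $\Delta=0$.

Let $\varphi(x)$ be the distance from $x$ to the atoms of the benign groups, truncated at $1$. This function is $1$-Lipschitz. On a good configuration, the separation of atoms gives
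\[
\varphi(\hat X)\ge F_J:=\Delta\,\mathbf 1\{a^*\in J\}+(1-\Delta)\,\mathbf 1\{a^*\notin J\}.
\]
By Lemma~\ref{lem:hide}, $\E_JF_J\ge\E_\emptyset F_J-3q^{-3}$. For fixed $(a^*,\Delta)$, the average of $F_J$ over $J$ is at least $f/N$ in the first case and at least $1/3$ in the second. On the other hand, $\E_{\bar P}\varphi$ is at most $f/(2N)$ and $1/5$, respectively. Discarding configurations that are not good costs at most $2q^{-3}$. Hence, for some $J$ and some good configuration, the error is at least $f/(2N)-5q^{-3}$ in the first case and $2/15-5q^{-3}$ in the second. Both numbers exceed $f/(4N)$.

\textit{Rescaling.}
Multiply all atoms by $\varrho\in(0,1]$. A denoiser $m(y)$ becomes $\varrho\,m(\varrho y)$, so it is still computed from one list query. The error, the heterogeneity and the inaccuracy are all multiplied by $\varrho$. In the first case take $\varrho=\min\{1,\zeta/(2\tau)\}$ and note that $f/N\ge\beta/5$. In the second take $\varrho=\min\{1,\zeta\beta/(8\tau)\}$. This proves the first claim.

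\textit{Distance estimation.}
Take $g=2$. For $J=\{1,2\}$ we have $W_1(P_1,P_2)\le2\tau$. For $J=\emptyset$ and a good configuration, the truncated distance to the atoms of group $1$ shows that $W_1(P_1,P_2)\ge3/4-1/4$. Let $F$ indicate the answer ``far''. A successful algorithm would have $\E_\emptyset F\ge2/3-2q^{-3}$ and $\E_{\{1,2\}}F\le1/3+2q^{-3}$, which contradicts Lemma~\ref{lem:hide}.
\end{proof}

\subsection{Lower Bound without Velocity Queries}

Without the intermediate noise levels, siblings stay hidden however close they are. The proof is a birthday argument of the kind used in distribution testing \cite{batu}.

\begin{theorem}[Seed-to-sample lower bound]\label{thm:end}
If $k\ge C$ and $N,q\le e^{k/100}$, then $\mathcal R_{\rm end}(q)\ge f/(4N)$ for every $\zeta\in(0,1]$.
\end{theorem}
\begin{proof}
Use \eqref{eq:atoms} with one group per client, a uniformly random $J$ of size $n$, $M=\lceil e^{k/25}\rceil$ and $\tau=\min\{\zeta/3,1/(24N)\}$. Give client $a$ the distribution $A_a$, so that Assumption~\ref{a:het} holds. Divide the seed space into $M$ cells of equal Gaussian measure. Each client maps the cells to its atoms by an independent uniformly random bijection.

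Simulate the answers as follows. A new pair of client and cell receives a fresh draw from $\omega$. A probability query receives $1/M$ if its point has already been returned for that client, and $0$ otherwise. This simulation does not depend on $J$. It can be coupled to agree with the true answers until two returned atoms share an index, because every unreturned atom has a conditional law without point masses. An index repeats with probability at most $q^2/(M-q)$.

When no index repeats, every atom that is neither returned nor a sibling of a returned atom is uniform and independent of the transcript. The probability that one of these lies within $1/2$ of the output $\hat X$ is at most $NMe^{-k/8}$. The probability that two atoms that are not siblings lie within distance $1$ is at most $(NM)^2e^{-k/8}$. For large $k$, the three failure probabilities sum to at most $1/(8N)$.

Let $a^*$ be the client whose returned atom is nearest to $\hat X$, and let $\Delta$ be that distance truncated at $1/2$. If nothing was returned, put $a^*=1$ and $\Delta=1/2$. Let $\varphi$ be the distance to the benign atoms, truncated at $1/2$, so that $\E_{\bar P}\varphi=0$. Outside the failure events, $\varphi(\hat X)\ge\Delta-3\tau$ always, and $\varphi(\hat X)\ge1/2-\Delta$ if $a^*\notin J$. In the simulation, $a^*\notin J$ has probability $f/N$ given $(a^*,\Delta)$. The average error is therefore at least $f/(2N)-3\tau-1/(8N)\ge f/(4N)$.
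\end{proof}

\subsection{Minimax Error}

\begin{theorem}[Minimax error of robust sampling]\label{thm:main}
Let $1\le f<N/2$, $1\le k\le d$ and $0<\zeta\le1$, and let $\Psi$ be as in \eqref{eq:psi}.
\begin{enumerate}
\item $c\,\Psi(1)\le\mathcal R_\infty\le C\,\Psi(1)$.
\item If $q\ge(Nk/\zeta)^C$, then
\[
c\,\Psi\Big(\sqrt{k/\log q}\Big)\ \le\ \mathcal R_{\rm vel}(q)\ \le\ C\,\Psi\Big(\sqrt k\,\log^{3/2}(2k/\zeta)\Big).
\]
The upper bound is attained with a number of arithmetic operations polynomial in $N$, $d$ and $1/\zeta$.
\item If $k\ge C$ and $N,q\le e^{k/100}$, then $f/(4N)\le\mathcal R_{\rm end}(q)\le2f/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Upper bounds.}
Sampling from a uniformly random client and projecting onto $\mathbb B$ has error at most $2f/N$ in models 1 and 3. In model 2, use sampler \eqref{eq:sampler} with $L=\lceil2\log_2(2kN)\rceil$. By Lemma~\ref{lem:loc} this adds at most $C/N$.

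In model 1, Lemma~\ref{lem:select} with exact distances gives error at most $2\zeta+6\beta\zeta$. In model 2, apply Theorem~\ref{thm:robust} with $L=\lceil2\log_2(2k/\zeta)\rceil$ and $p=2^{-L}$. Then $\sqrt{kL}\,2^{-L}\le\zeta$, and failure of the audit adds at most $2p\le\zeta$ to the error. For both choices of $L$, the hypothesis on $q$ covers the query count and gives $1/q\le4^{-L}$. In each model, use whichever algorithm has the smaller bound.

\textit{Lower bounds.}
Let $f$ clients report the point mass at $x$ and the others report the point mass at $0$. If the former are malicious, $\bar P$ is the point mass at $0$ and the heterogeneity is zero. If instead $f$ of the latter are malicious, $\bar P$ moves by $f\|x\|/n$ and the heterogeneity is $2f(N-2f)\|x\|/n^2$. Choose the largest $\|x\|\le1$ that keeps this at most $\zeta$. The reports are the same in both instances, so on one of them the error is at least
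\[
\frac{f\|x\|}{2n}=\min\Big\{\frac f{2n},\ \frac{\zeta(1+\beta)}4\Big\}\ge\frac{\Psi(1)}4 .
\]
This holds in every access model. It proves part 1, and part 2 when $k<C_2\log q$. For larger $k$, combine it with Theorem~\ref{thm:vel}. The lower bound in part 3 is Theorem~\ref{thm:end}.
\end{proof}

\begin{remark}[Interpretation]
If $f/N$ is below $1/\sqrt k$ by a logarithmic factor, FlowAudit has error $O(\zeta)$, so it pays nothing for the dimension. If $f/N$ is a constant below $1/2$, an efficient defense beats a random client by more than a constant factor exactly when $\zeta$ is small compared with $1/\sqrt k$, up to logarithms. In the range $\sqrt{(\log q)/k}\le\zeta\ll1$, the benign mixture is determined to accuracy $O(\zeta)$, but $q$ queries to fields of accuracy $1/q$ cannot reduce the error below a constant.
\end{remark}

\section{CONCLUSION}\label{sec:conclusion}
A server with no trusted data can draw accurate samples from flow-matching generators of which any minority is malicious, even when the benign distributions do not overlap. With polynomially many queries, the effect of the malicious clients grows by a factor $\widetilde\Theta(\sqrt k)$ over what full knowledge of the distributions would allow. The guarantee depends on access to the intermediate noise levels, and fails for generators that expose only their outputs and output probabilities.

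Our bounds differ by logarithmic factors, and we have not optimized the polynomial cost of the audit or tested it experimentally. The lower bounds treat generators as black boxes and use distributions with exponentially many atoms. The velocity lower bound also uses the permitted inaccuracy $1/q$. It remains open whether exact fields, or inspection of network weights, can remove the factor $\sqrt k$.

\end{document}
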